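# Orders of isolated calmness and sharp minima without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Slater condition, three properties of a linear semi-infinite program hold with the same Hölder order: isolated calmness of the solution under right-hand side perturbations, isolated calmness under canonical perturbations, and sharpness of the minimum of the associated supremum function. We determine exactly which triples of critical orders occur when this condition is dropped. In particular, the first property can hold with every order $q>1$ while the other two hold with no order. For subanalytic data, the first property with order $q$ implies the other two with order $q^2$, and this order cannot be lowered.

## 1 Introduction

This paper examines how far the characterization of Hölder isolated calmness by Kruger, López, Yang and Zhu [9, Theorem 4.2] extends beyond strictly feasible problems. It concerns the family
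$$
P(c,b):\qquad \text{minimize }\ \langle c,x\rangle\quad\text{subject to}\quad \langle a_t,x\rangle\le b_t,\ \ t\in T.
$$
Here $x,c\in\mathbb R^n$, the index space $T$ is compact Hausdorff, and $a_t$ and $b_t$ depend continuously on $t$. We write $\mathcal F(b)$ for the feasible set and $\mathcal S(c,b)$ for the solution set. Fix $\bar x\in\mathcal S(\bar c,\bar b)$ and put
$$
f(x):=\max\Big\{\langle\bar c,x-\bar x\rangle,\ \max_{t\in T}\big(\langle a_t,x\rangle-\bar b_t\big)\Big\}.
$$

The cited theorem assumes the Slater condition, i.e. that some point satisfies all the nominal constraints strictly. It then shows that $q$-order isolated calmness of $\mathcal S(\bar c,\cdot)$, the same property of $\mathcal S$, and $q$-order sharpness of the minimum of $f$ are equivalent. The case $q=1$ goes back to [1, 2], and Hölder calmness without uniqueness is treated in [8], again under the Slater condition. Such equivalences are known to fail for nonlinear problems [1, 7, 8]. We keep the problem linear and remove the constraint qualification.

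Let $q_R$, $q_C$ and $q_G$ be the infima of the orders with which the three properties hold, respectively. After two lemmas in Section 2, we prove in Section 3 that
$$
q_R\le q_C\le q_R\,q_G,\qquad q_G\le q_R\,(q_C+1). \tag{1.1}
$$
Section 4 contains the main construction: every triple in $[1,+\infty]^3$ satisfying (1.1) occurs for a problem in three variables. The triple $(1,+\infty,+\infty)$ shows that perturbing the objective can turn nearly Lipschitz behaviour into no Hölder behaviour at all. There is no loss of order if $\mathcal S(\bar c,\cdot)$ is isolatedly calm with order exactly $1$, or if $n\le2$. In Section 5 we prove that subanalytic data satisfy $\max\{q_C,q_G\}\le q_R^2$ in every dimension. Examples with polynomial data show that neither of these two bounds can be lowered.

The norm in $\mathbb R^n$ is Euclidean, and $\alpha_+:=\max\{\alpha,0\}$. The *size* of a perturbation $(c,b)$ is $\max\{\|c-\bar c\|,\|b-\bar b\|_\infty\}$. After a translation we assume $\bar x=0$, so that $\bar b\ge0$. Set
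$$
g_t(x):=\langle a_t,x\rangle-\bar b_t,\qquad g(x):=\max_{t\in T}g_t(x)_+ .
$$
Optimality of $0$ gives $f=\max\{\langle\bar c,\cdot\rangle,g\}$. The letters $K$ and $\kappa$ denote positive constants which may change from line to line.

## 2 Critical orders and nearly active constraints

In this section, we name the three properties and prepare substitutes for the KKT conditions, which need not hold in our setting.

**Definition 2.1.** Let $q\ge1$. Each of the following properties requires the stated inequality, with some $\tau>0$, for all $x$ near $0$ and $(c,b)$ near $(\bar c,\bar b)$.

- $(\mathrm R_q)$: $\ \tau\|x\|^q\le\|b-\bar b\|_\infty$ whenever $x\in\mathcal S(\bar c,b)$.
- $(\mathrm C_q)$: $\ \tau\|x\|^q\le\max\{\|c-\bar c\|,\|b-\bar b\|_\infty\}$ whenever $x\in\mathcal S(c,b)$.
- $(\mathrm G_q)$: $\ \tau\|x\|^q\le f(x)$.

The *critical orders* $q_R,q_C,q_G$ are the infima of those $q\ge1$ for which the respective property holds, with $\inf\emptyset=+\infty$.

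The letters refer to right-hand side perturbations, canonical perturbations and growth. Each property weakens as $q$ increases, and $(\mathrm C_q)$ implies $(\mathrm R_q)$. Orders below $1$ are impossible, since $f$ is Lipschitz and $x\in\mathcal S(\bar c,\bar b+\langle a_\cdot,x\rangle)$ for every $x$.

**Remark 2.2.** These are assertions (ii), (i) and (iv) of [9, Theorem 4.2], and the remaining assertions of that theorem reduce to them. The equivalence of (iii), (v) and (vii) to (iv) is proved there without using the Slater condition. The graphical derivative condition (vi) follows from $(\mathrm R_q)$ by [9, Corollary 3.9]. Conversely, a sequence violating $(\mathrm R_q)$ produces a unit vector in the value of that derivative at $0$, so (vi) fails; cf. [4, Section 5] for $q=1$.

Given $\delta>0$, call a constraint $t$ *$\delta$-active* at $x$ if $g_t(x)\ge-\delta$. Call $d$ a *$(c,\delta)$-descent direction* at $x$ if $\langle c,d\rangle<0$ and $\langle a_t,d\rangle\le0$ for all $\delta$-active $t$. There is no such direction if $-c$ belongs to the closed convex cone generated by the $\delta$-active vectors $a_t$.

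The first part of the next lemma is a variant of the construction in the proof of [3, Theorem 6].

**Lemma 2.3.** *Let $x,c\in\mathbb R^n$ and $\delta>0$.*

(i) *If $g(x)\le\delta$ and there is no $(c,\delta)$-descent direction at $x$, then $x\in\mathcal S(c,b)$ for some $b$ with $\|b-\bar b\|_\infty\le\delta$.*

(ii) *If $x\in\mathcal S(c,b)$ and $\|b-\bar b\|_\infty<\delta$, then $g(x)\le\delta$ and there is no $(c,\delta)$-descent direction at $x$.*

*Proof.* (i) Put $b_t:=\bar b_t+\max\{g_t(x),-\delta\}$. Then $x\in\mathcal F(b)$, with equality in all $\delta$-active constraints. A better feasible point $y$ would give the descent direction $y-x$.

(ii) The bound on $g$ is clear. The constraints of $P(c,b)$ which are not $\delta$-active have slack at least $\delta-\|b-\bar b\|_\infty>0$ at $x$. Since the $a_t$ are bounded, a short step along a descent direction would preserve feasibility and decrease the objective. ∎

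**Lemma 2.4.** *Suppose that $(\mathrm R_q)$ holds. Then $f(x)>0$ for $x\neq0$. Moreover, the following hold for all $x$ near $0$ and all perturbations $(c,b)$ of sufficiently small size $\varepsilon$.*

(i) *If $x\in\mathcal F(b)$, then there is $y\in\mathcal S(\bar c,b)$ with $\|y\|\le K\varepsilon^{1/q}$.*

(ii) $\langle\bar c,x\rangle\ge-Kg(x)^{1/q}$.

(iii) *If $x\in\mathcal S(c,b)$, then $\langle\bar c,x\rangle\le K\varepsilon^{1/q}$.*

*Proof.* The origin is isolated in the convex set $\mathcal S(\bar c,\bar b)=[f\le0]$, so this set is $\{0\}$. As $f$ is convex and continuous, the sets $[f\le\alpha]$ are compact and shrink to $\{0\}$ when $\alpha\downarrow0$.

For $x\in\mathcal F(b)$, the set $\{y\in\mathcal F(b)\mid\langle\bar c,y\rangle\le\langle\bar c,x\rangle\}$ is a nonempty closed subset of $[f\le\max\{\varepsilon,\langle\bar c,x\rangle\}]$. Hence $P(\bar c,b)$ has a solution near $0$, and $(\mathrm R_q)$ gives (i). Applying (i) with $b:=\bar b+g(x)$ gives (ii). Finally, if $x\in\mathcal S(c,b)$ and $y$ is as in (i), then
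$$
0\le\langle\bar c,x-y\rangle\le\langle\bar c-c,x-y\rangle\le\varepsilon\|x-y\|, \tag{2.1}
$$
which proves (iii). ∎

## 3 Implications without constraint qualifications

In this section, we establish (1.1) and identify cases in which no order is lost. The proof of part (ii) below is the usual argument behind Ekeland's principle [6].

**Proposition 3.1.** *Let $p,q,r\in[1,+\infty)$, and suppose that $(\mathrm R_q)$ holds.*

(i) *$(\mathrm G_r)$ implies $(\mathrm C_{qr})$.*

(ii) *$(\mathrm C_p)$ implies $(\mathrm G_{q(p+1)})$.*

*Proof.* (i) Let $x\in\mathcal S(c,b)$ be near $0$, with $(c,b)$ of small size $\varepsilon$. Lemma 2.4(iii) and $g(x)\le\varepsilon$ give $\tau\|x\|^r\le f(x)\le K\varepsilon^{1/q}$.

(ii) Suppose that $\varepsilon:=f(x)=o(s^{q(p+1)})$ along a sequence $x\to0$ with $s:=\|x\|>0$. Put $b:=\bar b+\varepsilon$. Then $x\in\mathcal F(b)$ and, by Lemma 2.4(i),
$$
\langle\bar c,x\rangle-\min_{\mathcal F(b)}\langle\bar c,\cdot\rangle\le\Delta:=K\varepsilon^{1/q}=o(s^{p+1}).
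$$
Let $z$ minimize $\langle\bar c,\cdot\rangle+(2\Delta/s)\|\cdot-x\|$ on $\mathcal F(b)$, where this function is coercive. Comparison with $x$ gives $\|z-x\|\le s/2$. By the convex sum rule, $z\in\mathcal S(c,b)$ for some $c$ with $\|c-\bar c\|\le2\Delta/s$. This perturbation has size $o(s^p)$, whereas $s/2\le\|z\|\le3s/2$. Thus $(\mathrm C_p)$ fails. ∎

Part (i) of the next statement uses a multiplier in the same way as [2, 8, 9].

**Proposition 3.2.** *Suppose that $(\mathrm R_q)$ holds.*

(i) *If the KKT condition $-\bar c\in\operatorname{cone}\{a_t\mid\bar b_t=0\}$ is satisfied, then $(\mathrm G_q)$ holds.*

(ii) *If $q=1$ or $n\le2$, then both $(\mathrm G_q)$ and $(\mathrm C_q)$ hold.*

*Proof.* (i) Write $-\bar c=\sum_{t\in D}\mu_ta_t$ with $D$ finite, $\mu_t>0$ and $\bar b_t=0$ on $D$. Let $x\ne0$ be near $0$. We have $\langle a_t,x\rangle\le f(x)$ on $D$ and $\sum_{t\in D}\mu_t\langle a_t,x\rangle\ge-f(x)$. Hence $|\langle a_t,x\rangle|\le Kf(x)$ on $D$.

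The projection $y$ of $x$ on $\{a_t\mid t\in D\}^\perp$ therefore satisfies $\|x-y\|\le Kf(x)$ and $g(y)\le Kf(x)$. Since $g_t(y)=0$ on $D$, Lemma 2.3(i) and $(\mathrm R_q)$ give $\|y\|\le Kf(x)^{1/q}$. This proves $(\mathrm G_q)$.

(ii) Let $q=1$. By Lemma 2.4(ii), the origin minimizes the convex function $\langle\bar c,\cdot\rangle+Kg$. As $\partial g(0)=\operatorname{co}(\{0\}\cup\{a_t\mid\bar b_t=0\})$, the KKT condition holds. Now apply (i) and Proposition 3.1(i).

Let $n\le2$, and put $T_\eta:=\{t\mid\|a_t\|+\bar b_t\le\eta\}$. These constraints are $\eta$-active at every point of the unit ball. We may assume that there are $\eta>0$ and $d$ with
$$
\langle\bar c,d\rangle<0,\qquad\langle a_t,d\rangle\le0\quad\text{for all }t\in T_\eta. \tag{3.1}
$$
Indeed, otherwise Lemma 2.3(i) applies with every $\delta>g(x)$. Then $\tau\|x\|^q\le g(x)$ near $0$, and both properties follow. By (3.1), $\bar c\ne0$, so after rotating coordinates and rescaling the objective we have $\bar c=e_1$.

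Suppose that one of the two properties fails. Then there is a sequence of points $0\ne x\to0$ and numbers $0<\varepsilon=o(\|x\|^q)$ such that, respectively, $f(x)\le\varepsilon$, or $x\in\mathcal S(c,b)$ for a perturbation of size at most $\varepsilon$. In both cases $g(x)\le\varepsilon$, and $x_1=o(\|x\|)$ by Lemma 2.4. Thus $n=2$. Passing to a subsequence and reflecting if necessary, we have $x/\|x\|\to e_2$. In particular, $a_{t,2}\le0$ whenever $\bar b_t=0$.

Let $T^+$ be the closure of $\{t\mid\langle a_t,d\rangle>0\}$. Suppose that $\max\{\bar b_t,-a_{t,2}\}>0$ on $T^+$. By compactness, eventually $g_t(x)\le-\kappa\|x\|$ on $T^+$. For a small fixed $\kappa'>0$, the point $x+\kappa'\|x\|d$ then has $g\le\varepsilon$ and objective value $(\kappa'd_1+o(1))\|x\|$. This contradicts Lemma 2.4(ii).

Hence some $t\in T^+$ has $\bar b_t=a_{t,2}=0$. By (3.1), this $a_t$ is a negative multiple of $e_1$. The KKT condition holds, and so does $(\mathrm G_q)$.

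It is therefore $(\mathrm C_q)$ that fails, and $x\in\mathcal S(c,b)$. Take $y$ from Lemma 2.4(i), so that $\|y\|=o(\|x\|)$. Put $w:=(x+y)/2$ and $\sigma:=\varepsilon\|x-y\|$. By (2.1), $w_1-\sigma<y_1$, so $w-\sigma e_1\notin\mathcal F(b)$. Since $x,y\in\mathcal F(b)$, some $t$ satisfies
$$
\langle a_t,w\rangle-\sigma a_{t,1}>b_t\ge\langle a_t,w\rangle+\tfrac12|\langle a_t,x-y\rangle|. \tag{3.2}
$$
It follows that $a_{t,1}<0$ and $|a_{t,2}||x_2-y_2|\le3\sigma|a_{t,1}|$. Thus eventually $|a_{t,2}|\le4\varepsilon|a_{t,1}|$, whence $\langle a_t,d\rangle>0$ and $t\notin T_\eta$.

The first inequality in (3.2) shows that $\bar b_t\to0$ along the sequence, so eventually $|a_{t,1}|\ge\eta/2$. Together with $b_t\ge-\varepsilon$, the same inequality yields $w_1\le K\varepsilon$. Hence $f(w)\le K\varepsilon=o(\|w\|^q)$, contrary to $(\mathrm G_q)$. ∎

## 4 The exact range of the critical orders

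In this section, we show that the critical orders obey no relations other than (1.1). We shall use the elementary inequality
$$
t^{1-1/\sigma}\xi-t\le\xi^\sigma\qquad(t,\xi\ge0,\ \sigma\ge1), \tag{4.1}
$$
where $0^0:=1$. It follows by considering the cases $t\ge\xi^\sigma$ and $t<\xi^\sigma$.

**Theorem 4.1.** *A triple $(q,p,r)\in[1,+\infty]^3$ equals $(q_R,q_C,q_G)$ for some problem $P(\bar c,\bar b)$ and solution $\bar x$ if and only if*
$$
q\le p\le qr\qquad\text{and}\qquad r\le q(p+1).
$$
*Every such triple occurs with $n=3$, a compact set $T\subset\mathbb R^4$ and a unique nominal solution.*

*Proof.* Necessity follows from Proposition 3.1 and the implication $(\mathrm C_q)\Rightarrow(\mathrm R_q)$. For sufficiency, we first assume that $q,p,r$ are finite.

*Step 1: the problem.* Put $m:=\min\{r,p+1\}$ and $\nu:=r/m$. The assumptions give
$$
1\le\nu\le q,\qquad0\le m-1\le p\le qm.
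$$
Let $t_1:=e^{-2}$ and $t_{k+1}:=\exp(-t_k^{-k})$. For $0<t\le t_1$, set $w(t):=t^{1-1/\nu}/\ln(1/t)$. Then $t_k\downarrow0$ and
$$
\ln(1/t_k)\ge2^k,\qquad t_{k+1}\le t_k^k,\qquad w(t)\le t_k^k\ \text{ for }t\le t_{k+1}.
$$
Define the slopes
$$
\eta_k:=2^{-k},\qquad\alpha_k:=\eta_k\big(1-\tfrac14t_k^{m-1}\big),\qquad\beta_k:=\eta_k\big(1-\tfrac14t_k^{p}\big). \tag{4.2}
$$
They satisfy $\frac34\eta_k\le\alpha_k\le\beta_k<\eta_k$.

With variables $u=(x,y,z)$ and $\bar c:=(0,1,-1)$, we minimize $y-z$ subject to
$$-x\le0,\qquad-y\le0, \tag{4.3}$$
$$\eta_jx-y\le t_{j+1}\qquad(j\ge1), \tag{4.4}$$
$$w(t)(z-\alpha_jx)\le t\qquad(j\ge1,\ t_{j+1}\le t\le t_j), \tag{4.5}$$
$$t_{j+1}(z-\beta_jx)\le t_{j+1}\qquad(j\ge1), \tag{4.6}$$
$$t^{1-1/q}(y-z)\le t\qquad(0\le t\le1). \tag{4.7}$$
The index set $T\subset\mathbb R^4$ consists of the coefficient vectors $(a,\bar b)$ of these inequalities and the zero vector. It is compact: as $j\to\infty$, (4.4) tends to $-y\le0$, and the coefficients in (4.5) and (4.6) tend to zero. The origin is feasible.

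The role of the slopes is as follows. Along the line where the $k$th constraints (4.4) and (4.6) bind, the objective has the tiny positive slope $\eta_k-\beta_k$. This slope pushes solutions towards the origin. A change of $b$ leaves it intact, but an equally tiny change of $c$ removes it.

*Step 2: nearly feasible points.* Let $0<\delta\le t_2$, and choose $k\ge2$ with $t_{k+1}<\delta\le t_k$. Put $\ell:=\ln(1/\delta)$, so that $\ell\ge1/\eta_k$. Suppose that $u$ and a number $\theta$ satisfy
$$
g(u)\le\delta,\qquad\theta\ge\ell\delta^{1/\nu},\qquad y-z\le2\theta. \tag{4.8}
$$
Note that $\theta\ge\delta$. Constraint (4.5) with $j=k$, $t=\delta$, and constraints (4.4) with $j=k$ and $j=k-1$ give
$$
z\le\alpha_kx+2\theta,\qquad y\ge\eta_kx-2\theta,\qquad y\ge2\eta_kx-t_k-\theta. \tag{4.9}
$$
In particular, $y\le\alpha_kx+4\theta$. Combining these inequalities with $x,y\ge-\delta$ and $z\ge y-2\theta$, we obtain
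$$
\|u\|\le K(x_++\theta),\qquad x_+\le\ell(t_k+5\theta),\qquad x_+\le24\,\ell\,\theta\,t_k^{1-m}. \tag{4.10}
$$

*Step 3: $q_G\le r$.* If $f(u)\le\delta$, then (4.8) holds with $\theta:=\ell\delta^{1/\nu}$. Use the second estimate in (4.10) when $t_k^m\le\theta$, and the third one otherwise. This gives
$$
\|u\|\le K\ell(\theta+\theta^{1/m})\le K\ell^2\delta^{1/r}.
$$
Letting $\delta\downarrow0$ shows that $[f\le0]=\{0\}$, so the origin is the unique solution. Taking $\delta=f(u)$ proves $(\mathrm G_{r'})$ for all $r'>r$.

*Step 4: $q_R\le q$ and $q_C\le p$.* Let $u\in\mathcal S(c,b)$ for a perturbation of size less than $\delta$. By (4.7) with $t=\delta$, condition (4.8) holds with $\theta:=\ell\delta^{1/q}$. In view of (4.10), it remains to bound $x$, and we may assume $x>0$. Put
$$
d:=-(1,\eta_k,\beta_k),\qquad\text{so that}\qquad\|d\|\le2,\quad\langle\bar c,d\rangle=-\tfrac14\eta_kt_k^p.
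$$

Suppose first that $\langle c,d\rangle<0$, as is always the case when $c=\bar c$. By Lemma 2.3(ii), some $\delta$-active constraint has $\langle a,d\rangle>0$. This rules out (4.4) with $j\le k$, (4.5) and (4.6) with $j\ge k$, and (4.7). Three cases remain.

- The constraint is $-x\le0$. Then $x\le\delta$.
- It is $-y\le0$, or (4.4) with $j>k$. Then $y\le\frac12\eta_kx+\delta$, and (4.9) gives $x\le6\ell\theta$.
- It is (4.5) or (4.6) with $j<k$. Its right-hand side is at least $t_k\ge\delta$, so its left-hand side is nonnegative. Hence $z\ge\alpha_jx\ge\frac32\eta_kx$, and (4.9) gives $x\le4\ell\theta$.

In every case $\|u\|\le K\ell^2\delta^{1/q}$. Letting $\delta$ decrease to the size of the perturbation, we get $q_R\le q$.

If $\langle c,d\rangle\ge0$, then $\frac14\eta_kt_k^p\le2\delta$, so $t_k\le8\ell\delta^{1/p}$. Now (4.10) and $q\le p$ give $\|u\|\le K\ell^2\delta^{1/p}$. Together with the previous case, this proves $q_C\le p$.

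*Step 5: the opposite inequalities.* Consider
$$
u_k:=t_k(1,\eta_k,\eta_k),\qquad u_k':=t_k(1,\eta_k,\alpha_k).
$$
Both sequences tend to $0$, and $\|u_k\|,\|u_k'\|\ge t_k$. Both points satisfy (4.3), (4.4), (4.6), and (4.5) with $j<k$. They violate (4.5) with $j>k$ by at most $t_k^k$. Note also that $(\eta_k-\alpha_k)t_k\le t_k^m$.

The point $u_k$ has objective value $0$ and satisfies (4.7). By (4.1), it violates (4.5) with $j=k$ by at most $t_k^{m\nu}=t_k^r$. Thus $f(u_k)\le\max\{t_k^r,t_k^k\}$, and $q_G\ge r$.

The point $u_k'$ satisfies (4.5) with $j=k$. By (4.1), it violates (4.7) by at most $t_k^{mq}\le t_k^p$. So $g(u_k')\le\delta_k:=2\max\{t_k^p,t_k^k\}$. Constraints (4.4) and (4.6) with $j=k$ have slack at most $2t_{k+1}$ at $u_k'$, and are therefore $\delta_k$-active. Define $c_k$ by
$$
-c_k:=(\eta_k,-1,0)+(-\beta_k,0,1).
$$
Then $\|c_k-\bar c\|=\eta_k-\beta_k\le\delta_k$. By Lemma 2.3(i), $u_k'$ is a solution for a perturbation of size at most $\delta_k$. Hence $q_C\ge p$.

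Finally, let $s>0$. The point $(0,0,-s)$ satisfies (4.3)–(4.6) and violates (4.7) by at most $s^q$. For every $\delta>0$, the constraint $-y\le0$ and all constraints (4.6) with large $j$ are $\delta$-active there. Moreover,
$$
-\bar c=(0,-1,0)+\lim_{j\to\infty}(-\beta_j,0,1).
$$
Lemma 2.3(i) with $\delta=s^q$ gives $q_R\ge q$.

*Step 6: infinite orders.* If $q<+\infty$, the only remaining case is $p=r=+\infty$. Take $\nu:=1$, and replace both $m$ and $p$ by $k$ in (4.2). Step 2 is unchanged. The first two estimates in (4.10), with $\delta=t_k\to0$ and $\theta=\ell\delta^{1/q}$, show that $\mathcal F(\bar b)=\{0\}$. Both bounds for $q_R$ are unchanged. Step 5 now gives $f(u_k)\le t_k^k$ and $\delta_k=2t_k^k$, so $q_G=q_C=+\infty$.

If $q=+\infty$, then $p=+\infty$ and $r\in[1,+\infty]$ is arbitrary. Take the problem constructed for $(1,r,r)$ and delete (4.7), which reads $y-z\le t$. This does not change $f$, so the origin remains the unique solution and $q_G=r$. Each point $(0,0,-s)$ is now feasible. By the last part of Step 5, it is a solution for arbitrarily small perturbations of $\bar b$. Thus $q_R=q_C=+\infty$. ∎

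**Corollary 4.2.**

(i) *There is a problem in $\mathbb R^3$ which satisfies $(\mathrm R_q)$ for every $q>1$, but satisfies neither $(\mathrm C_p)$ nor $(\mathrm G_p)$ for any $p$.*

(ii) *$(\mathrm C_q)$ always implies $(\mathrm G_{q(q+1)})$. For each $q>1$, the order $q(q+1)$ cannot be replaced by a smaller one.*

*Proof.* For (i), use the triple $(1,+\infty,+\infty)$. The implication in (ii) is Proposition 3.1(ii) with $p=q$. For its optimality, use the triples $(s,s,s(s+1))$ with $1\le s<q$ and $s\uparrow q$. ∎

**Remark 4.3.** (i) By Proposition 3.2(ii), Corollary 4.2(i) cannot be extended to $q=1$ or to $n\le2$. The best order in Corollary 4.2(ii) is discontinuous: it equals $1$ at $q=1$ and tends to $2$ as $q\downarrow1$.

(ii) The vanishing coefficients in the construction can be avoided with one more variable $\xi$. Replace the constraints by $\langle a_t,u\rangle+\xi\le\bar b_t$ and $\pm\xi\le0$, and keep the objective. If $(u,\xi)$ is a solution for a perturbation of size $\varepsilon$, then $|\xi|\le\varepsilon$, and $u$ solves the old problem for a perturbation of size at most $2\varepsilon$. Conversely, old solutions $u$ give new solutions $(u,0)$. The new supremum function is comparable with $f(u)+|\xi|$. So the critical orders are unchanged, and all constraint normals have norm at least $1$.

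## 5 Problems with subanalytic data

In this section, we show that the behaviour in Corollary 4.2(i) is impossible for analytic data. Call the problem *subanalytic* if $T$ is a compact subanalytic subset of a Euclidean space and the continuous mapping $t\mapsto(a_t,\bar b_t)$ has a subanalytic graph. The perturbations $b$ remain arbitrary continuous functions.

Such data, the function $g$ and all real power functions are definable in the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. We use two facts about this structure [5, 10]:

- A definable set-valued mapping with nonempty values has a definable selection.
- A definable function of $s>0$ either vanishes for all small $s$, or is asymptotic as $s\downarrow0$ to $\lambda s^\gamma$ for some $\lambda\ne0$ and $\gamma\in\mathbb R$.

**Theorem 5.1.** *Suppose that the problem is subanalytic and $(\mathrm R_q)$ holds. Then*
$$
\|x\|^q\le K\big(g(x)^{1/q}+\langle\bar c,x\rangle_+\big)\qquad\text{for all $x$ near }0. \tag{5.1}
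$$
*As a consequence, $(\mathrm G_{q^2})$ and $(\mathrm C_{q^2})$ hold.*

*Proof.* The function $h:=g^{1/q}+\langle\bar c,\cdot\rangle_+$ is continuous and definable. It is positive outside the origin by Lemma 2.4. Choose a definable curve $x(s)$ minimizing $h$ on the sphere of radius $s$. Then $h(x(s))\sim\lambda s^\gamma$ with $\lambda>0$. If $\gamma\le q$, then (5.1) holds. Suppose that $\gamma>q$. For small $s$,
$$
g(x(s))\le Ks^{q\gamma},\qquad\langle\bar c,x(s)\rangle\le Ks^\gamma. \tag{5.2}
$$
We shall contradict Lemma 2.4(ii) by moving an average of points of this curve along a fixed direction.

*The direction.* Let $W:=\{a\mid\langle a,x(s)\rangle=O(s^\gamma)\}$, a linear subspace. Let $\Pi$ be the orthogonal projection on $L:=W^\perp$. Then $x(s)-\Pi x(s)=O(s^\gamma)$. Hence $\|\Pi x(s)\|\sim s$ and $g(\Pi x(s))\le Ks^\gamma$. In particular, $L\ne\{0\}$.

Fix a small $s_0$, and put $v:=\Pi x(s_0)$ and $\delta:=Ks_0^\gamma$. We have $\|v\|\le1$ and $g(v)\le\delta$. Since $\gamma>q$, property $(\mathrm R_q)$ shows that $v\notin\mathcal S(\bar c,b)$ whenever $\|b-\bar b\|_\infty\le\delta$. By Lemma 2.3(i), there is a $(\bar c,\delta)$-descent direction $d$ at $v$. Put $T^+:=\{t\mid\langle a_t,d\rangle>0\}$. Then
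$$
\|\Pi a_t\|+\bar b_t\ge-g_t(v)>\delta\qquad\text{for all }t\in T^+. \tag{5.3}
$$
From now on $d$ and $\delta$ are fixed.

*The average.* There is a basis $v_1,\dots,v_N$ of $L$ such that
$$
\langle v_i,x(s)\rangle\sim s^{\gamma_i},\qquad1\le\gamma_1<\dots<\gamma_N<\gamma.
$$
Indeed, for each nonzero $a\in L$, the function $\langle a,x(s)\rangle$ has its leading exponent in $[1,\gamma)$. Let $\gamma_1$ be the least such exponent among the members of some basis. Then $a\mapsto\lim_{s\downarrow0}s^{-\gamma_1}\langle a,x(s)\rangle$ is a nonzero linear functional on $L$. Choose $v_1$ where it equals $1$, and repeat the argument in its kernel.

Put $x^0:=0$ and $x^j:=x(2^{-j}s)$ for $j=1,\dots,N$. The matrix $\big(s^{-\gamma_i}\langle v_i,x^j\rangle\big)_{i,j=1}^N$ converges to the nonsingular Vandermonde-type matrix $(2^{-j\gamma_i})$. Therefore, for small $s$,
$$
\sum_{j=1}^N|\langle a,x^j\rangle|\ge\kappa\|a\|s^{\gamma_N}\qquad\text{for all }a\in L.
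$$
Let $\Sigma_t:=\sum_{j=0}^N|g_t(x^j)|$. The term $j=0$ gives $\Sigma_t\ge\bar b_t$. Also, $\langle\Pi a_t,x^j\rangle=g_t(x^j)+\bar b_t+O(s^\gamma)$ uniformly in $t$. Hence
$$
(N+1)\Sigma_t\ge\kappa\|\Pi a_t\|s^{\gamma_N}-Ks^\gamma.
$$
By (5.3), each $t\in T^+$ has $\bar b_t\ge\delta/2$ or $\|\Pi a_t\|\ge\delta/2$. Thus $\Sigma_t\ge\kappa s^{\gamma_N}$ uniformly on $T^+$ for small $s$.

By (5.2), the positive parts of the numbers $g_t(x^j)$ are $O(s^{q\gamma})=o(s^{\gamma_N})$. As $g_t$ is affine, the average $z:=\frac1{N+1}\sum_{j=0}^Nx^j$ satisfies
$$
g_t(z)\le-\kappa s^{\gamma_N}\ \ (t\in T^+),\qquad g(z)\le Ks^{q\gamma},\qquad\langle\bar c,z\rangle\le Ks^\gamma.
$$

*The contradiction.* For a small fixed $\kappa'>0$, the point $y:=z+\kappa's^{\gamma_N}d$ satisfies all constraints in $T^+$, and $g_t(y)\le g_t(z)$ for the others. So $g(y)\le Ks^{q\gamma}$, and $y\to0$ as $s\downarrow0$. Lemma 2.4(ii) gives
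$$
-Ks^\gamma\le\langle\bar c,y\rangle\le Ks^\gamma+\kappa's^{\gamma_N}\langle\bar c,d\rangle.
$$
This is impossible for small $s$, since $\gamma_N<\gamma$ and $\langle\bar c,d\rangle<0$. Thus (5.1) holds.

Near the origin $h\le2f^{1/q}$, which gives $(\mathrm G_{q^2})$. If $x$ is near $0$ and is a solution for a perturbation of small size $\varepsilon$, then $h(x)\le K\varepsilon^{1/q}$ by Lemma 2.4(iii). This gives $(\mathrm C_{q^2})$. ∎

The next two examples show that both conclusions are optimal. They multiply exponents by chaining constraints, a device familiar from error bounds without strict feasibility; cf. [11]. All exponents are rational, so replacing $t$ by a suitable power makes the data polynomial. The index set is a finite disjoint union of intervals and points.

**Example 5.2.** Let $q>1$ be rational. Minimize $y-z$ subject to
$$
-x\le0,\qquad y-z\le0,\qquad t^{q-1}x-y\le t^q,\qquad t^{q-1}z\le t^q\qquad(0\le t\le1).
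$$
Let $u=(x,y,z)$ satisfy $\|u\|\le1$ and $g(u)\le\delta=\rho^q$, where $0<\rho\le1$. Taking $t=0$ and $t=x_+/2$ in the first family, and $t=\rho$ in the second, gives
$$
x\ge-\delta,\qquad|y|,|z|\le3\rho,\qquad(x_+/2)^q\le y+\delta.
$$
In particular, the convex set $\mathcal F(\bar b)$ equals $\{0\}$.

Suppose also that $u\in\mathcal S(c,b)$ for a perturbation of size less than $\delta$. If $x\le\delta$ or $y\le\delta$, then $x\le K\rho$. Otherwise $d:=(-x,-y,0)$ satisfies $\langle c,d\rangle\le-y+\delta<0$. By Lemma 2.3(ii), some $t$ then satisfies
$$
0<y-t^{q-1}x\le\delta-t^q.
$$
Thus $t\le\rho$ and $(x/2)^q\le\rho^{q-1}x+2\rho^q$, so again $x\le K\rho$. This proves $(\mathrm C_q)$.

On the other hand, (4.1) gives $f(s,s^q,s^q)\le s^{q^2}$ for $s>0$. Hence $q_G\ge q^2$.

**Example 5.3.** Let $q>\mu>1$ be rational, and put $\lambda:=q/\mu$. With variables $u=(v,x,y,z)$, minimize $y-z$ subject to $-v\le0$, $y-z\le0$ and, for $0\le t\le1$,
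$$t^qv+t^{\mu-1}x-y\le t^\mu, \tag{5.4}$$
$$t^{q-\mu}(z-t^{\mu-1}x)\le t^q, \tag{5.5}$$
$$t^{\lambda-1}v-x\le t^\lambda. \tag{5.6}$$
Let $\|u\|\le1$ and $g(u)\le\delta=\rho^q$, where $0<\rho\le1$. Then $v,x,y\ge-\delta$ and $y\le z+\delta$. Taking $t=x_+/2$, $t=\rho$ and $t=v_+/2$ in the three families, respectively, we get
$$
(x_+/2)^\mu\le y+2\delta,\qquad z\le\rho^{\mu-1}x+2\rho^\mu,\qquad(v_+/2)^\lambda\le x+\delta. \tag{5.7}
$$
Hence $(x_+/2)^\mu\le\rho^{\mu-1}x_++5\rho^\mu$. It follows that $|x|,|y|,|z|\le K\rho$, and that $\mathcal F(\bar b)=\{0\}$.

Suppose also that $u\in\mathcal S(\bar c,b)$ with $\|b-\bar b\|_\infty<\delta$, and assume that $v>\delta$ and $y>\delta$. For some $t_0>0$, neither $-v\le0$ nor any constraint (5.4) with $t<t_0$ is $\delta$-active. Then $(-1,0,-t_0^q,0)$ is a $(\bar c,\delta)$-descent direction, contrary to Lemma 2.3(ii). So $v\le\delta$ or $y\le\delta$. In the second case, (5.7) gives $x\le K\delta^{1/\mu}$ and $v\le K\delta^{1/q}$. This proves $(\mathrm R_q)$.

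For small $s>0$, consider the point $u$ with
$$
v=s^{1/\lambda},\qquad x=\frac{\mu s}{\mu-1},\qquad y=z=\frac{s^\mu}{\mu-1}.
$$
It satisfies (5.6), by (4.1) and $v^\lambda\le x$. The maximum of $t^{\mu-1}x-t^\mu$ equals $y$ and is attained at $t=s$. So the residual $g_t(u)$ in (5.4) is at most $t^qv$, with equality at $t=s$, and it is nonpositive for $t\ge2x$. By (4.1), the residual in (5.5) is at most $z^\lambda$, and at $t=s$ it equals $-2s^q$.

Thus $g(u)\le Ks^q$, and constraints (5.4) and (5.5) with $t=s$ are $Ks^q$-active. Define $c$ by
$$
-c:=(s^q,s^{\mu-1},-1,0)+(0,-s^{\mu-1},0,1).
$$
Then $\|c-\bar c\|=s^q$. By Lemma 2.3(i), $u$ is a solution for a perturbation of size at most $Ks^q$. Since $\|u\|\ge s^{1/\lambda}$, we conclude that $q_C\ge q\lambda=q^2/\mu$.

**Corollary 5.4.** *Let $q>1$ and $1\le r<q^2$. There is a problem with polynomial data in three variables which satisfies $(\mathrm C_q)$, and hence $(\mathrm R_q)$, but not $(\mathrm G_r)$. There is one in four variables which satisfies $(\mathrm R_q)$ but not $(\mathrm C_r)$.*

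*Proof.* Choose rational numbers $1<\mu<q'\le q$ with $(q')^2/\mu>r$. Apply Examples 5.2 and 5.3 with $q'$ in place of $q$. ∎

**Remark 5.5.** Theorem 5.1 and Example 5.2 show that the equality $q_G=q_R^2>1$ occurs for polynomial data. We have not determined whether $q_C=q_R^2>1$ can occur for a subanalytic problem.
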